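# Topology Learning in Dynamical Networks without Time Stamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guarantees for learning a dynamical network from corrupt data assume that the streams share a time axis, up to stationary errors. Unmarked packet losses break this assumption, because each one shifts every later sample. We consider a positively coupled bidirectional network with Gaussian excitation, in which each of the $N$ streams loses a fraction $\delta$ of its samples at unknown, worst-case positions. We show that a radial topology can still be learned exactly for all $\delta$ below a constant, however weak its edges are. If $\rho$ is the strength of the weakest edge, the necessary and sufficient record length is $\exp(\Theta(\delta/\rho^2+\log(1/\rho)))\log N$. When $\delta$ is below a constant multiple of $\rho$, the same law holds for well-conditioned triangle-free networks with cycles, among others. The loss pattern is unrestricted if all covariances are nonnegative. For other dynamics, bursts of losses must be spaced apart. The algorithm runs in time polynomial in the size of the data and never locates the losses.

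## I. Introduction

Power grids, thermal systems and consensus networks consist of agents that influence each other in both directions. Passive topology learning tries to find these couplings from recorded fluctuations alone.

For perfect measurements the problem is well understood. The inverse power spectral density (PSD) reveals the moral graph [2]. Its phase separates true edges from spurious ones [3], and a record length logarithmic in the number of nodes suffices [4]. Random delays, packet drops and noise create further spurious edges [5]. Subramanian, Deka, Talukdar, Lamperski and Salapaka [1] remove these edges for radial systems whose corrupt nodes are at least three hops from each other and from the leaves. They leave open the treatment of cycles and the amount of data required. Related work covers additive noise in Gaussian graphical models [6], [7] and missing observations in linear systems [8].

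All of these results keep a common time axis. In [1] and [5], a dropped packet is replaced by the previous value, so the receiver must know when a packet was due. Without time stamps or sequence numbers, the stream simply closes up. A slow sensor clock has a similar effect. Timing errors then accumulate without bound, and the streams are no longer jointly stationary.

*Our contribution:* We determine how much data exact topology learning needs when every stream suffers such losses. For loss fraction $\delta$ and edge strength $\rho$, and under the assumptions of Section IV, the minimax record length $T^*$ satisfies

$$c\,\rho^{-2}e^{c\delta/\rho^2}\log N\;\le\;T^*\;\le\;\rho^{-C}e^{C\delta/\rho^2}\log N .\tag{1}$$

Thus no synchronized node is needed, and the dependence on network size stays logarithmic. The cost is polynomial in $1/\rho$ if and only if $\delta=O(\rho^2\log(1/\rho))$. The agent dynamics, excitation spectra and sensor filters are all unknown. To our knowledge, no earlier guarantee for topology learning covers worst-case unmarked losses.

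The upper bound comes from an estimator of the zero-frequency cross-spectrum of two unsynchronized Gaussian streams. It correlates products of many samples whose spacings are similar on a logarithmic scale. The lower bound uses a relative clock rate that fluctuates equally at all time scales.

Several ideas come from other fields. The unknown correspondence between two streams is a path in the plane, and the closest detection problem is that of Arias-Castro, Candès, Helgason and Zeitouni [9]. Their path has a known origin and unit steps, and lies in independent noise. Here the path can jump, its origin is unknown, the noise is dependent, and the signal level must be estimated. Our statistic adapts the multilinear forms and coarse-graining that Berger and Lacoin [10] use for directed polymers. The stability of logarithmic scales under time warping also underlies [11]. Our lower bound follows the unpredictable-path method of [9], [12], [13], with a direct estimate of multiple collisions in place of a predictability profile.

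Section II describes the network and Section III the corruption. Section IV gives the algorithm and its guarantee. Section V proves the lower bound, and Section VI concludes. The analysis of the statistic is in the Appendix.

### Notation

$R_{XY}(n)=\mathbb E[X[t+n]Y[t]]$ is the cross-covariance, and $\Phi_{XY}(z)$ is its $z$-transform.

$\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\max}$ are the Euclidean or spectral norm, the Frobenius norm and the largest absolute entry.

The positive constants $c,C$ depend only on a conditioning parameter $\kappa\ge3$ and may change from line to line. In proofs, $O(\cdot)$ hides absolute constants only.

## II. Preliminaries

### A. Generative Model

As in [1], the $N$ agents obey

$$S_i(z)x_i=\sum_{j\ne i}b_{ij}x_j+w_i,\qquad i=1,\dots,N.\tag{2}$$

The $S_i$ are transfer functions with real coefficients. The $w_i$ are independent, zero-mean, stationary Gaussian processes, possibly colored, with $\Phi_{w_iw_i}(1)>0$.

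We assume that $b_{ij}\ge0$, that $b_{ij}>0$ exactly when $b_{ji}>0$, and that $S_i(1)\ge\sum_jb_{ij}$. These conditions hold for diffusive couplings. The matrix $\mathcal A(z)=\operatorname{diag}(S_i(z))-(b_{ij})$ is invertible on the unit circle, and $x$ is the stationary solution.

### B. Graphical Representation

The *generative topology* $G$ has an edge $i-j$ when $b_{ij}>0$. The system is *radial* if $G$ is a tree.

### C. Topology Inference from the Zero-Frequency Spectrum

Let $H$ be a positive diagonal matrix, which will hold the unknown sensor gains. Define

$$\Theta=H\Phi_{xx}(1)H,\qquad K=\Theta^{-1},\qquad \gamma_{ij}=\frac{\Theta_{ij}}{\sqrt{\Theta_{ii}\Theta_{jj}}}.$$

Then $K=M^\top M$, where $M=\Phi_{ww}(1)^{-1/2}\mathcal A(1)H^{-1}$. This is a nonsingular M-matrix, so it and its principal submatrices have entrywise nonnegative inverses. In particular $\Theta_{ij}\ge0$. For $i\ne j$,

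$$K_{ij}=-M_{ii}|M_{ij}|-M_{jj}|M_{ji}|+\sum_{l\ne i,j}|M_{li}M_{lj}|.\tag{3}$$

Hence $K_{ij}\ge0$ for every non-edge, and $K_{ij}<0$ for every edge that lies in no triangle. This sign rule is known from power distribution grids [14]. We call $-K_{ij}$ the *strength* of the edge $i-j$.

For radial systems there is also a rule that tolerates constant relative errors.

**Lemma 1.** *Suppose $G$ is a tree, every edge has strength at least $\rho$, and $\kappa^{-1}I\preceq\Theta\preceq\kappa I$. Then $\gamma_e\ge\rho/\kappa^3$ for every edge $e$. If $i,l$ are nonadjacent and $e$ lies on the path between them, then $\gamma_{il}\le(1-\kappa^{-2})\gamma_e$.*

*Proof.* Let $P=M^{-1}$ have rows $p_i$, so that $\Theta_{ij}=\langle p_i,p_j\rangle$. From $MP=I$ we get $P_{ii}\ge1/M_{ii}$ and $P_{ji}\ge|M_{ji}|P_{ii}/M_{jj}$. For an edge $i-j$, therefore,

$$\Theta_{ij}\ge P_{ii}P_{ji}+P_{ij}P_{jj}\ge\frac{-K_{ij}}{M_{ii}^2M_{jj}^2}\ge\frac{\rho}{K_{ii}K_{jj}}\ge\frac\rho{\kappa^2}.$$

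This proves the first claim.

Now let $j$ separate $i$ from $l$, and let $\mathcal C$ be the component of $G-j$ that contains $i$. Multiply the rows of $MP=I$ indexed by $\mathcal C$ by $M_{\mathcal{CC}}^{-1}$. This gives $p_i=ap_j+f$ for a scalar $a$ and a nonnegative vector $f$ supported on $\mathcal C$. Likewise $p_l=a'p_j+f'$, with $f'$ nonnegative and supported on another component. Since $\langle f,f'\rangle=0$,

$$\Theta_{ij}\Theta_{jl}-\Theta_{il}\Theta_{jj}=\langle f,p_j\rangle\langle f',p_j\rangle\ge0 .$$

Thus $\gamma_{il}\le\gamma_{ij}\gamma_{jl}$. Also $(\gamma_{ij})\succeq\kappa^{-2}I$, so every off-diagonal $\gamma_{ij}$ is at most $1-\kappa^{-2}$. Splitting the path at the endpoints of $e$ gives the second claim. ∎

## III. Uncertainty Description

### A. Perturbation Model

*Noisy Filtering:* Sensor $i$ produces $y_i=L_i*x_i+e_i$. The filter $L_i$ is stable, with $L_i(1)\ne0$. The noises $e_i$ are zero-mean, stationary and Gaussian, and are independent of each other and of $w$. We take $H=\operatorname{diag}|L_i(1)|$ and put $\mu=\max_i\Phi_{e_ie_i}(1)$.

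*Unmarked Losses:* The learner receives only the values

$$u_i[t]=y_i\big[t+\zeta_i[t]\big],\qquad t=1,\dots,T,\tag{4}$$

where the unknown integers $\zeta_i[t]$ satisfy

$$0\le\zeta_i[1]\le\dots\le\zeta_i[T]\le\delta T .$$

We call $t$ the *index* of a sample and $t+\zeta_i[t]$ its *true time*. The loss patterns $\zeta_i$ are deterministic and may be chosen with full knowledge of the system and the algorithm. Random patterns that are independent of the signals are covered by conditioning.

**Definition 1 (Separation).** A *run* is a maximal interval of indices on which $\zeta_i$ is constant. A pattern is *$h$-separated* if every run, other than the first and last, has at least $h$ elements.

Separation limits how often bursts of losses occur, but not their length.

### B. Corruption of Power Spectra

Before the losses, $|\Phi_{y_iy_j}(1)|$ equals $\Theta_{ij}$ for $i\ne j$. On the diagonal it exceeds $\Theta_{ii}$ by at most $\mu$.

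After the losses, ordinary spectral estimates can miss the coupling altogether. Suppose one stream loses a sample every $1/\delta$ steps and another loses none. Their empirical cross-covariance at every fixed lag then tends to zero as $T\to\infty$.

## IV. Exact Topology Learning

**Assumption 1.**

- **C1)** The eigenvalues of $\Theta$, and of $\Phi_{yy}(z)$ for $|z|=1$, lie in $[\kappa^{-1},\kappa]$. Moreover $|R_{y_iy_j}(n)|\le\kappa e^{-|n|/\kappa}$ for all $i,j,n$.
- **C2)** Every edge has strength at least $\rho>0$.
- **C3)** Either (a) $R_{y_iy_j}(n)\ge0$ for all $i,j,n$, or (b) every loss pattern is $\rho^{-3/2}$-separated.

**Remark 1.** By (3), C2 holds with some $\rho>0$ for every triangle-free topology. It also holds on an arbitrary graph when the nonzero couplings are equal and the values $\Phi_{w_iw_i}(1)$ are equal.

Condition C3(a) holds when $1/S_i$ and $L_i$ have nonnegative summable impulse responses and $w_i,e_i$ have nonnegative autocovariances. First-order heat transfer and consensus networks with such inputs are examples. Condition C3(b) admits oscillatory agents, such as those in swing dynamics.

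### A. Correlation Detection

We first consider two streams. Fix an accuracy $\epsilon$ and put $h=\lceil\epsilon^{-4/3}\rceil$.

**Definition 2 (Admissible streams).** Let $X,Y$ be zero-mean, jointly stationary Gaussian processes satisfying the spectral and covariance bounds in C1. Let $u[s]=X[\sigma(s)]$ and $v[t]=Y[\tau(t)]$, with true times $\sigma,\tau$ as in (4). Write $R=R_{XY}$. The streams are *admissible* if $R\ge0$ or both patterns are $h$-separated.

Our target is $\theta=|\sum_nR(n)|$, which is at most $\kappa$. Replacing $\delta$ by $\max(\delta,\epsilon^2)$, we may assume $\delta\ge\epsilon^2$.

Let $C_0$ be the absolute constant of Lemma 5 in the Appendix, and set

$$c_0=\frac1{72\kappa^2(C_0+4)},\qquad q=\lceil9\kappa^2\log(1/\epsilon)\rceil,\qquad r_0=\lceil\epsilon^{-6}\rceil .$$

Let $r_1$ be the least integer for which

$$J:=\sum_{r=r_0}^{r_1}\frac1r\;\ge\;q+\frac{108\kappa^2\delta}{c_0\epsilon^2}.\tag{5}$$

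Put $\ell=\lceil e^{7q}\rceil qr_1$ and $\ell_0=\ell-qr_1$. Then

$$\ell\le\epsilon^{-C}e^{C\delta/\epsilon^2}.\tag{6}$$

For a *level* $\eta\in[\epsilon,\kappa]$, put $\beta=\max(\delta,c_0\epsilon/\eta)$ and $\nu=\beta/\delta\ge1$. Define

$$k(r,r')=\frac1J\,\frac{\min(r,r')^{\nu}}{\max(r,r')^{\nu+1}},\qquad r_0\le r,r'\le r_1 .$$

A *window* is a set of $\ell$ consecutive indices. Take one window from each stream, and number the samples in each from $1$ to $\ell$. Form the moving averages $\bar u=\Lambda u$ and $\bar v=\Lambda v$, where $\Lambda$ is the $\ell\times\ell$ matrix with entries $\Lambda(s,s')=h^{-1}\mathbf 1\{0\le s-s'<h\}$.

A *chain* is a tuple $\mathbf s=(s_1,\dots,s_q)$ with $1\le s_1\le\ell_0$ and all gaps $s_a-s_{a-1}$ in $[r_0,r_1]$. For chains $\mathbf s,\mathbf t$ let

$$Q(\mathbf s,\mathbf t)=\frac1{\ell_0}\prod_{a=2}^qk(s_a-s_{a-1},\,t_a-t_{a-1}),$$

and let $Q$ vanish on other tuples. The statistic is

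$$Z=\sum_{\mathbf s,\mathbf t}Q(\mathbf s,\mathbf t)\prod_{a=1}^q\bar u[s_a]\,\bar v[t_a].\tag{7}$$

The pair of windows *fires* if $|Z|\ge(\eta e^{2\beta})^q$. It is *overlapping* if all its true times lie in one interval of at most $(1+18\delta)\ell$ integers.

The reason for this design is that losses change a typical gap by a relative amount of order $\delta$, whatever its length, and $k$ tolerates such a change. Each further point of a chain multiplies the signal by about $\theta$ and the noise by about $(J\nu)^{-1/2}$. By (5), the signal dominates once $\theta$ exceeds $\eta$. The Appendix proves the following precise version.

**Proposition 1.** *Let the streams be admissible, with $\epsilon\le c$ and $\epsilon^2\le\delta\le c$.*

1. *If $\theta\le\eta$, any given pair of windows fires with probability at most $\epsilon^{9\kappa^2}$.*
2. *If $\theta\ge\eta e^{(C_0+4)\beta}$, any given overlapping pair fails to fire with probability at most $\epsilon^{9\kappa^2}$.*

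### B. Spectrum Estimation

The learner does not know which windows overlap, so it searches for a long ordered sequence of firing pairs.

> **Algorithm 1: Zero-Frequency Cross-Spectrum without Time Stamps**
>
> **Input:** Streams $u,v$ and parameters $\kappa,\delta,\epsilon$. **Output:** $\hat\theta$.
>
> 1. Put $m=\lfloor T/(8\ell)\rfloor$. In each stream, use the windows that start at the indices $1+j\lceil\delta\ell\rceil$, $j\ge0$.
> 2. For each level $\eta\in\{\epsilon,2\epsilon,\dots\}$ with $\eta\le\kappa$, find all firing pairs of windows.
> 3. Accept $\eta$ if there are $m$ firing pairs whose windows are disjoint and in increasing order in each stream.
> 4. Return the largest accepted level, or $0$ if there is none.

The sum (7) is computed one chain point at a time, in $O(q\ell^4)$ operations. Step 3 is a longest-path problem in an acyclic graph. Since $\ell\le T$, the running time is polynomial in $T$.

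**Theorem 1.** *Let the streams be admissible, with $\epsilon,\delta\le c$, and let $0<\alpha\le1/2$. If $T\ge\epsilon^{-C}e^{C\delta/\epsilon^2}\log(1/\alpha)$, then with probability at least $1-\alpha$,*

$$(1-C\delta)\theta-3\epsilon\le\hat\theta\le\theta .$$

*Proof.* We use the following case of [15, Theorem 1(i)]. Let centered jointly Gaussian vectors $X_1,\dots,X_m$ have joint covariance $\Sigma\preceq p\operatorname{diag}(\Sigma_{11},\dots,\Sigma_{mm})$. Then, for measurable sets $E_j$,

$$\mathbb P(X_j\in E_j\text{ for all }j)\le\prod_j\mathbb P(X_j\in E_j)^{1/p}.$$

The spectral bounds give this hypothesis, with $p=\kappa^2$, for any disjoint groups of samples. So, in either case of Proposition 1, $m$ given disjoint pairs all err with probability at most $\epsilon^{9m}$.

Suppose $\theta\le\eta$. Since $T\le16m\ell$, each stream has at most $16m/\delta$ windows. Step 3 therefore considers at most $(16e/\delta)^{2m}$ families. As $\delta\ge\epsilon^2$, the level is accepted with probability at most $e^{-m}$.

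Suppose $\theta\ge\eta e^{(C_0+4)\beta}$. Divide the first $8m\ell$ true times into $4m$ slots of length $2\ell$. The two streams together lose at most $32\delta m\ell$ samples. Hence at least $2m$ slots contain at most $16\delta\ell$ losses.

In such a slot, take from each stream the first window that starts there. Both windows lie within the first $(1+18\delta)\ell$ true times of the slot, so they form an overlapping pair. If the level is rejected, at least $m$ of these $2m$ pairs fail to fire. This has probability at most $4^m\epsilon^{9m}\le e^{-m}$.

By (6), the hypothesis on $T$ gives $m\ge\log(\kappa/(\epsilon\alpha))$. With probability at least $1-\alpha$, neither error occurs at any level. Since $\eta e^{(C_0+4)\beta}\le(1+C\delta)\eta+\epsilon$, we then have $(1-C\delta)\theta-2\epsilon\le\hat\theta\le\theta$. Enlarging $\delta$ to $\epsilon^2$ costs at most another $\epsilon$. ∎

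### C. Learning Algorithm

The final step uses the spanning tree method of Chow and Liu [16] or the constrained inversion of Cai, Liu and Luo [17].

> **Algorithm 2: Exact Topology Learning**
>
> **Input:** Streams $u_1,\dots,u_N$ and parameters $\kappa,\delta,\rho$. **Output:** A graph.
>
> 1. Put $\epsilon=c_1\rho$, with $c_1=c_1(\kappa)$ small. Run Algorithm 1 below with $3\kappa$ in place of $\kappa$.
> 2. For $i<j$, obtain $\hat\Theta_{ij}=\hat\Theta_{ji}$ from $u_i,u_j$.
> 3. Obtain $\hat\Theta_{ii}$ from two copies of $u_i$, after adding independent standard white Gaussian noise to each.
> 4. *Radial case.* Return a maximum spanning tree for the weights $\hat\gamma_{ij}=\hat\Theta_{ij}/(\hat\Theta_{ii}\hat\Theta_{jj})^{1/2}$.
> 5. *General case.* By linear programming, find $\hat K$ with absolute column sums at most $\kappa$ and $\|\hat\Theta\hat K-I\|_{\max}\le\rho/(6\kappa)$. Return the edges $i-j$ with $\hat K_{ij}<-\rho/2$.

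**Theorem 2.** *Let Assumption 1 hold with $\rho\le c$, and let $0<\alpha\le1/2$. Suppose that either*

1. *the system is radial and $\delta,\mu\le c$; or*
2. *the topology is arbitrary, $\max_i\sum_j|K_{ij}|\le\kappa$, and $\delta,\mu\le c\rho$.*

*If*

$$T\ge\rho^{-C}e^{C\delta/\rho^2}\log(N/\alpha),$$

*then the corresponding case of Algorithm 2 returns $G$ with probability at least $1-\alpha$. Its running time is polynomial in $N$ and $T$.*

*Proof.* We choose $c_1$ first and then $c$. For small $\rho$ we have $h\le\rho^{-3/2}$, so the streams in Step 2 are admissible. The two processes in Step 3 have cross-spectrum $\Phi_{y_iy_i}$, and their spectral matrix has eigenvalues $1$ and $1+2\Phi_{y_iy_i}$. They too are admissible, with parameter $3\kappa$. Apply Theorem 1 to every entry with failure probability $\alpha/N^2$, and suppose all its bounds hold.

In the radial case these bounds give

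$$|\hat\gamma_{ij}-\gamma_{ij}|\le C(\delta+\mu+\epsilon)\gamma_{ij}+C\epsilon .$$

Let $e$ be an edge on the path between nonadjacent nodes $i,l$. By Lemma 1, the errors in $\hat\gamma_e$ and $\hat\gamma_{il}$ total at most $C(\delta+\mu+c_1)\gamma_e$, while $\gamma_e-\gamma_{il}\ge\kappa^{-2}\gamma_e$. Hence $\hat\gamma_e>\hat\gamma_{il}$. Every non-edge is thus strictly the lightest pair on the cycle that it closes in $G$. So $G$ is the unique maximum spanning tree.

In the general case $\|\hat\Theta-\Theta\|_{\max}\le\rho/(6\kappa^2)$, which makes $K$ feasible in Step 5. Every feasible $\hat K$ satisfies $\|\Theta\hat K-I\|_{\max}\le\rho/(3\kappa)$. Hence

$$\|\hat K-K\|_{\max}=\|K(\Theta\hat K-I)\|_{\max}\le\rho/3 .$$

The claim follows from C2 and (3). ∎

## V. Lower Bound on the Record Length

The exponential factor in Theorem 2 is unavoidable, even for radial systems with otherwise perfect sensors.

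**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $\rho\le c$, $0\le\delta\le1$, $N\ge3$ and*

$$T\le c\,\rho^{-2}e^{c\delta/\rho^2}\log N .$$

*For every estimator there are a radial system and loss patterns for which it errs with probability at least $1/4$. They satisfy Assumption 1 with $\kappa=3$, including both alternatives in C3. They also satisfy $y=x$ and $\max_i\sum_j|K_{ij}|\le3$.*

Theorems 2 and 3 together give (1). The proof needs a random clock offset that varies little, yet rarely agrees with an independent copy of itself.

**Lemma 2.** *There is an absolute constant $C_1$ such that, for every $n=2^p$ with $p\ge1$, there is a random integer sequence $D(0)=0,D(1),\dots,D(n)$ with*

$$\sum_{i=1}^n|D(i)-D(i-1)|\le C_1pn\quad\text{almost surely},$$

$$\mathbb E\,2^{\#\{i\ge1:\,D(i)=D'(i)\}}\le e^{1/100},$$

*where $D'$ is an independent copy of $D$.*

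*Proof.* Attach an independent standard Gaussian variable $\xi_I$ to each dyadic interval $I\subseteq\{1,\dots,n\}$. For a number $f>0$ to be chosen, define the rate $V(i)=f\sum_{I\ni i}\xi_I$ and its sum $\Xi(i)=\sum_{j\le i}V(j)$. Put

$$D(i)=\Big\lfloor\sum_{j\le i}V(j)_+\Big\rfloor-\Big\lfloor\sum_{j\le i}V(j)_-\Big\rfloor .$$

Then $|D-\Xi|<1$, and the total variation of $D$ is at most $\sum_i|V(i)|$.

*Multiple collisions.* Fix $0=i_0<i_1<\dots<i_m\le n$, and let the gap $G_a=(i_{a-1},i_a]$ have length $d_a$. The increments of $\Xi-\Xi'$ over the gaps have the joint law of the variables $\sqrt2fd_aW_a$, where

$$W_a=\sum_I\omega_a(I)\xi_I,\qquad \omega_a(I)=|I\cap G_a|/d_a .$$

If $D$ and $D'$ agree at every $i_a$, all these increments have absolute value below $4$.

Reveal the $W_a$ in decreasing order of gap length, breaking ties from the left. The *walls* of a gap are the nearest previously revealed gaps on its two sides, where these exist. Its *parent* is the wall revealed last. Let $d_a^*$ be the length of the parent, with $d_a^*=n$ for the first gap. Every wall has length at least $d_a^*$. We claim that

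$$1+\log_2(d_a^*/d_a)=O\big(\operatorname{Var}(W_a\mid\text{earlier }W_b)\big).\tag{8}$$

The conditional variance is the maximum of $\langle\omega_a,\phi\rangle^2/\|\phi\|^2$ over nonzero $\phi$ orthogonal to the earlier $\omega_b$. Each gap $G_b$ contains a dyadic interval $I_b$ with $\omega_b(I_b)\ge1/4$, and all other $\omega_{b'}$ vanish at $I_b$. Taking $\phi$ to be the coordinate vector of $I_a$ shows that the variance is at least $1/16$.

Next, let $t\ge\log_2(d_a^*/d_a)-1$ be the number of powers of two in $[d_a,d_a^*]$. For each, choose a dyadic interval of that length containing at least half of $G_a$. Let $\phi$ be the sum of the corresponding $t$ coordinate vectors, so that $\langle\omega_a,\phi\rangle\ge t/2$.

The chosen intervals meet no earlier gap except the walls. Their lengths sum to at most $2d_a^*$, so $\langle\omega_b,\phi\rangle\le2$ for each wall $b$. Subtracting at most $8$ from coordinate $I_b$ makes this product zero and changes none of the others. The variance is therefore at least $t^2/(4(\sqrt t+16)^2)$. Together, the two bounds prove (8).

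Bounding the successive conditional Gaussian densities gives

$$\mathbb P\big(D(i_a)=D'(i_a)\text{ for all }a\big)\le\prod_{a=1}^m\frac{O(1)}{f\,d_a\sqrt{1+\log_2(d_a^*/d_a)}} .$$

*Summation.* The parent relation is a binary tree on the $m$ ordered gaps, and there are at most $4^m$ such trees. Grouping terms dyadically shows that, uniformly in $d^*\le n$,

$$\sum_{d\le d^*}\frac1{d\sqrt{1+\log_2(d^*/d)}}=O(\sqrt p).$$

For each tree, sum over the gap lengths from the leaves upward. A set of size $j$ has $2^j$ subsets, so

$$\mathbb E\,2^{\#\{i\ge1:\,D(i)=D'(i)\}}\le\sum_{m\ge0}\big(O(\sqrt p)/f\big)^m\le e^{1/200}$$

when $f$ is a large enough absolute multiple of $\sqrt p$.

Finally, $\mathbb E\sum_i|V(i)|\le nf\sqrt{p+1}=O(pn)$. Condition on $\sum_i|V(i)|$ being at most $1000$ times this bound. The conditioning increases the collision bound by a factor of at most $0.999^{-2}<e^{1/200}$. ∎

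*Proof of Theorem 3.*

*The systems.* Join nodes $1,\dots,N-1$ in a path with couplings $1/8$. Let $A_0$ be the identity minus this coupling matrix, so that $\|A_0^{-1}\|\le4/3$. In system $a\in\{1,\dots,N-1\}$, join node $N$ to node $a$ with $b_{aN}=b_{Na}=\rho$.

Take $S_a=1+\rho^2$ and $S_i=1$ otherwise. The excitations are white with unit variance, except for the variances

$$\varphi_N=\frac{1-\rho^2(A_0^{-2})_{aa}}{1+2\rho^2(A_0^{-1})_{aa}},\qquad\varphi_a=1-\rho^2\varphi_N .$$

For small $\rho$, the absolute row and column sums of $M-I$ are at most $0.3$. This gives C1 with $\kappa=3$ and the row sum bound on $K$. Equation (3) gives C2, and $\Theta_{ij}\ge0$ gives C3(a).

Substituting $x_N=\rho x_a+w_N$ into the equation of node $a$ shows that $\tilde w=A_0(x_1,\dots,x_{N-1})^\top$ is standard Gaussian in every system. Also $x_N$ has unit variance, and its covariance vector with $\tilde w$ has norm $r\le3\rho$. Samples at different true times are independent.

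*The loss patterns.* Streams $1,\dots,N-1$ will share one pattern. We specify the patterns through an increasing partial matching between their indices and those of stream $N$. Matched indices have the same true time.

Let $\lambda=\lfloor\rho^{-2}/1800\rfloor$ and $p_0=\lfloor\delta\lambda/(8C_1)\rfloor$. For $0\le p\le p_0$, a *segment* consists of $n=2^p$ blocks of $\lambda$ indices. Draw $D$ from Lemma 2, or take $D=0$ if $p=0$. For $s$ in block $i$, propose the partner $\pi(s)=s+D(i)$, and put $\pi(0)=0$. Discard proposals by the following rules, where $B=C_1pn$.

1. Discard $s$ unless $\pi(s)$ exceeds all earlier values of $\pi$. The distance of $\pi$ below its running maximum grows only through downward jumps of $D$. Apart from these jumps, it falls by at least one at each discarded index. So this rule discards at most $B$ indices.
2. Discard $s$ if $\pi(s)>n\lambda$. This discards at most $B$ more.
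3. Discard every block in which fewer than $\lambda/2$ indices remain. This at most doubles the count.

The result is an increasing matching that leaves at most $4B\le\delta n\lambda/2$ indices unmatched on each side. It consists of *pieces*, each matching an interval of at least $\lambda/2\ge\rho^{-3/2}$ indices to another interval.

Choose the largest $p\le p_0$ with $2^p\lambda\le T$, or $p=0$ if $T<\lambda$. Concatenate $m=\lceil T/(2^p\lambda)\rceil$ independent segments. At most $\delta T$ indices on each side are unmatched. For small $c$ we have $T\le2^{p_0}\lambda\log N$, and hence $m\le2+\log N$.

Now assign consecutive true times. Before, between and after the pieces, place the unmatched indices of the first side and then those of the second. The resulting patterns satisfy (4). A whole piece lies between any two bursts of a stream, so they also satisfy C3(b). We give the estimator all $m2^p\lambda\ge T$ samples of each stream, which can only help it.

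*The testing bound.* Let $\mathbb P_0$ be the law under which all samples of $\tilde w$ and $x_N$ are independent and standard Gaussian. It does not depend on $a$. Given $a$ and the matching $\pi$, the likelihood ratio $\mathcal L_{a,\pi}$ is a product over the matched pairs. Each factor is the density ratio of a standard bivariate normal law with correlation $r$.

The union of two increasing matchings $\pi,\pi'$ consists of paths and common edges. Indeed, a longer cycle would give two different increasing bijections between the same finite sets. Under $\mathbb P_0$, a path integrates to one, as is seen by integrating out its endpoints successively. A common edge integrates to $(1-r^2)^{-1}$. Thus

$$\mathbb E_0[\mathcal L_{a,\pi}\mathcal L_{a,\pi'}]=(1-r^2)^{-|\pi\cap\pi'|}.$$

Common edges occur only in blocks where $D=D'$. Each such block contributes at most $(1-r^2)^{-\lambda}\le e^{1/100}<2$. So each segment contributes at most $e^{1/100}$ in expectation, directly if $p=0$ and by Lemma 2 otherwise. The mixture $\mathcal L_a=\mathbb E_\pi\mathcal L_{a,\pi}$ therefore satisfies $\mathbb E_0\mathcal L_a^2\le e^{m/100}$.

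Let $E_a$ be the event that the estimator returns topology $a$. These events are disjoint. By two applications of the Cauchy–Schwarz inequality, the average success probability is at most

$$\frac1{N-1}\sum_a\sqrt{\mathbb E_0\mathcal L_a^2\;\mathbb P_0(E_a)}\le\Big(\frac{e^{0.02}N^{0.01}}{N-1}\Big)^{1/2}<\frac34 .$$

Some system and some fixed matching do no better than this average. ∎

## VI. Conclusion

We have shown that exact topology learning survives worst-case unmarked losses in every stream. The required record length is governed by $\delta/\rho^2$ and is logarithmic in the number of nodes.

The constants in the two sides of (1) do not match, and those of the algorithm are too large for direct practical use. The lower bound is a minimax statement and uses memoryless agents, so particular networks may be easier. Our result also does not contain that of [1], which allows large sensor noise at isolated nodes and does not assume Gaussian signals.

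Three cases remain open: oscillatory agents with unseparated losses, networks with cycles when $\delta$ is much larger than $\rho$, and triangles that violate C2.

## Appendix: Proof of Proposition 1

Fix the level and the two windows, and let $\sigma,\tau$ give the true times of their indices $1,\dots,\ell$. Changing the sign of $Y$ leaves $|Z|$ unchanged, so we may assume $\theta=\sum_nR(n)$.

Put $g=\lceil\epsilon^{-3}\rceil$. For small $\epsilon$, whatever the value of $c_0$,

$$2g+h\le\delta r_0,\qquad qr_1+g+h\le\delta\ell,\qquad J\ge q\ge\log(1/\delta).\tag{9}$$

### The Kernel

We have

$$k(r,r')=\frac{1}{J\sqrt{rr'}}\,e^{-(\nu+1/2)|\log r-\log r'|}.$$

So $k$ is positive semidefinite with trace one. In the coordinates given by the start and the gaps of a chain, $Q=(\ell_0^{-1}\mathbf 1\mathbf 1^\top)\otimes k^{\otimes(q-1)}$. Hence $Q$ is also positive semidefinite with trace one, and $\|Q\|_F=\|k\|_F^{q-1}$.

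Since $\nu\le r_0$, we have $\sum_{r'\le r}(r'/r)^{2\nu}\le3r/(2\nu)$ for $r\ge r_0$. Using (5) and $\nu\eta^2\ge c_0\epsilon^2/\delta$,

$$\|k\|_F^2\le\frac3{J\nu}\le\Big(\frac\eta{6\kappa}\Big)^2.\tag{10}$$

For an $\ell\times\ell$ matrix $\Gamma$, define

$$\mathcal M(\Gamma)=\sum_{\mathbf s,\mathbf t}Q(\mathbf s,\mathbf t)\prod_a\Gamma(s_a,t_a)=\operatorname{tr}(Q\,\Gamma^{\otimes q}).$$

Because $Q$ is positive semidefinite with trace one,

$$|\mathcal M(\Gamma)|\le\|\Gamma\|^q,\qquad|\mathcal M(\Gamma+E)-\mathcal M(\Gamma)|\le(\|\Gamma\|+\|E\|)^q-\|\Gamma\|^q.\tag{11}$$

### Reduction to Nonnegative Covariances of Finite Range

The covariance matrix of the $2\ell$ samples has eigenvalues in $[\kappa^{-1},\kappa]$. Set to zero every entry whose two true times differ by more than $g$. This changes the matrix by at most $2\ell\kappa e^{-g/\kappa}$ in Frobenius norm, which by (6) is at most $e^{-c\epsilon^{-3}}$.

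The new matrix is positive definite with norm at most $2\kappa$. By Pinsker's inequality, the two Gaussian laws are within $Ce^{-c\epsilon^{-3}}$ in total variation. We work under the new law from now on.

Let $\Pi_n(s,t)=\mathbf 1\{\sigma(s)-\tau(t)=n\}$. Both $\Pi_n$ and $\Lambda$ have norm at most one. The cross-covariance of $\bar u$ and $\bar v$ is

$$\Gamma=\sum_{|n|\le g}R(n)\,\Lambda\Pi_n\Lambda^\top .$$

**Lemma 3.** *There is a nonnegative sequence $R^+$, supported on $[-g,g]$ and with sum $\theta$, such that $\Gamma^+=\sum_nR^+(n)\Lambda\Pi_n\Lambda^\top$ satisfies*

$$\|\Gamma^+\|\le\theta,\qquad\|\Gamma-\Gamma^+\|\le C\epsilon^{4/3}.$$

*Proof.* The first bound holds for any such $R^+$. If $R\ge0$, obtain $R^+$ by moving the exponentially small tail of $R$ to lag zero.

Otherwise both patterns are $h$-separated, and we put all the mass of $R^+$ at lag zero. Since $\sum_n|nR(n)|\le C$, it suffices to prove

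$$\|\Lambda(\Pi_n-\Pi_{n-1})\Lambda^\top\|=O(1/h)\quad\text{for every }n .$$

Let $f$ be a unit vector, extended by zero, and let $\phi=\Lambda^\top f$. Then

$$\phi(t)-\phi(t+1)=\frac{f(t)-f(t+h)}h,\qquad\phi(t)^2\le\frac1h\sum_{s=t}^{t+h-1}f(s)^2 .$$

So the successive differences of $\phi$ have norm at most $2/h$. Call a set *sparse* if it has $O(1)$ elements among any $h$ consecutive integers. The sum of $\phi^2$ over a sparse set is $O(1/h)$.

Define $\phi'$ in the same way from another unit vector $f'$. Put $F(\sigma(s))=\phi(s)$ and $F'(\tau(t))=\phi'(t)$, with both functions zero elsewhere on $\mathbb Z$. We must bound

$$\langle\phi,(\Pi_n-\Pi_{n-1})\phi'\rangle=\sum_jF(j+n)\big(F'(j)-F'(j+1)\big).$$

The terms in which both $j$ and $j+1$ are values of $\tau$ total at most $2/h$ in absolute value. The other nonzero terms come from the set $\mathcal B$ of those $j$ for which exactly one of $j,j+1$ is a value of $\tau$.

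By separation, $\mathcal B$ is sparse, and so is the set of endpoints of the runs of $v$. The set $\{s:\sigma(s)-n\in\mathcal B\}$ is sparse too, because $h$ consecutive indices of $u$ meet only $O(1)$ runs. By the Cauchy–Schwarz inequality, the terms from $\mathcal B$ total $O(1/h)$. ∎

### Fluctuations of the Statistic

**Lemma 4.** *For every pair of windows, $\mathbb EZ=\mathcal M(\Gamma)$ and*

$$\sqrt{\operatorname{Var}Z}\le(2\kappa)^q\|k\|_F^{q-1}+4^q\sqrt{\frac{12qr_1}\ell}\,\max\big(\|\Gamma\|,\,6\kappa\|k\|_F\big)^q .$$

*Proof.* We use two standard facts about Wick products [18, Ch. 3]. First, a product of centered jointly Gaussian variables is a sum over partial pairings. Each term is the product of the covariances of the pairs, times the Wick product of the unpaired variables. Second, if a centered Gaussian vector $\xi$ has covariance $\Sigma$, then

$$\mathbb E\Big(\sum_{|S|=n}d_S:\!\prod_{i\in S}\xi_i\!:\Big)^2\le\|\Sigma\|^n\sum_Sd_S^2 .\tag{12}$$

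The latter holds because the Gram matrix of these Wick products is a compression of $\Sigma^{\otimes n}$.

*Expansion.* Apply the first fact to (7). Since $r_0\ge g+h$, distinct points of a chain use true times more than $g$ apart. So covariances within a chain vanish. Two pairs that join the chains in opposite orders cannot both have nonzero covariance either.

A contributing pairing is therefore the increasing bijection between two sets $A,B\subseteq\{1,\dots,q\}$ of equal size $q-m$. There are at most $4^q$ choices of $(A,B)$. Each gives a combination of Wick products of degree $2m$, with coefficient matrix

$$d_{A,B}(\mathbf s_{A^c},\mathbf t_{B^c})=\sum_{\mathbf s_A,\mathbf t_B}Q(\mathbf s,\mathbf t)\,\Gamma^{\otimes(q-m)}(\mathbf s_A,\mathbf t_B).$$

The term with $m=0$ is $\mathcal M(\Gamma)$. Every other term has mean zero, and by (12) its $L^2$ norm is at most $(2\kappa)^m\|d_{A,B}\|_F$. For $m=q$ this is the first term of the claimed bound.

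*Partial pairings.* Let $0<m<q$. Write $Q=\sum_jf_jf_j^\top$. Let $F_A$ be the matrix with entry $f_j(\mathbf s)$ in row $(j,\mathbf s_A)$ and column $\mathbf s_{A^c}$. Then $d_{A,B}=F_A^\top(I\otimes\Gamma^{\otimes(q-m)})F_B$. Hölder's inequality for Schatten norms gives

$$\|d_{A,B}\|_F\le\|\Gamma\|^{q-m}\,\|F_A^\top F_A\|_F^{1/2}\,\|F_B^\top F_B\|_F^{1/2}.\tag{13}$$

Here $F_A^\top F_A=\sum_{\mathbf x}Q_{\mathbf x}$, where $Q_{\mathbf x}$ is the submatrix of $Q$ obtained by pinning $\mathbf s_A=\mathbf t_A=\mathbf x$. The pinned points cut the chain into stretches. Entrywise, $Q_{\mathbf x}$ is at most $\ell_0^{-1}$ times a tensor product with one factor for each stretch.

An end stretch with $n$ free points has Frobenius norm at most $\|k\|_F^n$. Consider next a stretch with $n\ge0$ free points between two pinned points at distance $d$. One of its $n+1$ gaps in $\mathbf s$ is at least $d/(n+1)$, so the kernel at that gap is at most $(n+1)/(Jd)$. That gap and the corresponding gap of $\mathbf t$ are determined by the others. Summing squares over the $n+1$ choices of gap, the stretch has Frobenius norm at most

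$$\frac{(n+1)^{3/2}\|k\|_F^n}{Jd}\le\frac{(3\|k\|_F)^n}{Jd}.$$

The sum of $1/d$ over $(n+1)r_0\le d\le(n+1)r_1$ is at most $J$. Hence the sum of the $Q_{\mathbf x}$ with a given first pinned position has Frobenius norm at most $\ell_0^{-1}(3\|k\|_F)^m$.

There are at most $\ell$ first positions. Each matrix entry receives contributions from at most $3qr_1$ of them, since it fixes at least one point of the chain. By the Cauchy–Schwarz inequality and $\ell_0\ge\ell/2$,

$$\|F_A^\top F_A\|_F\le\sqrt{12qr_1/\ell}\;(3\|k\|_F)^m .$$

Insert this in (13) and sum the $L^2$ norms over $(A,B)$. ∎

### Mean of the Statistic on Overlapping Windows

**Lemma 5.** *There is an absolute constant $C_0$ such that, under (9) and for $\delta$ below an absolute constant, every overlapping pair satisfies $\mathcal M(\Gamma^+)\ge(\theta e^{-C_0\beta})^q$.*

*Proof.* Assume $\theta>0$. Put $\Gamma_0(s,t)=R^+(\sigma(s)-\tau(t))$ and $\theta(s)=\sum_t\Gamma_0(s,t)\le\theta$. Expanding the moving averages gives

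$$\mathcal M(\Gamma^+)=\sum_{\mathbf s,\mathbf t}\prod_a\Gamma_0(s_a,t_a)\;\frac1{h^{2q}}\sum_{\mathbf e,\mathbf e'\in\{0,\dots,h-1\}^q}Q(\mathbf s+\mathbf e,\mathbf t+\mathbf e').\tag{14}$$

All terms are nonnegative, so we may restrict the sum.

*Good indices.* The windows overlap. So for each $|n|\le g$, at most $19\delta\ell$ indices $s$ have $\sigma(s)-n$ outside the range of $\tau$. Consequently

$$\sum_s\big(\theta-\theta(s)\big)\le19\delta\ell\,\theta .\tag{15}$$

Call $s$ *good* if $\theta(s)\ge\theta/2$, there is an index $\pi(s)$ with $\tau(\pi(s))=\sigma(s)$, and $s,\pi(s)\le\ell_0-g-h$. By (9) and (15), only $O(\delta\ell)$ indices are not good. Equally many indices of $v$ are not partners of good indices. For good $s$, the inequality $\Gamma_0(s,t)>0$ implies $|t-\pi(s)|\le g$.

*A random tuple.* List the good indices in increasing order. Let $n_0$ be their number minus $qr_1$, so that $n_0\ge(1-O(\delta))\ell$. Choose $s_1$ uniformly from the first $n_0$ entries. Independently draw $d_2,\dots,d_q$, each equal to $d\in[r_0,r_1]$ with probability $1/(Jd)$. Let $s_a$ be the entry $d_a$ places after $s_{a-1}$. Different draws give different tuples.

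Both $s_a-s_{a-1}$ and $\pi(s_a)-\pi(s_{a-1})$ are at least $d_a$. Define

$$\bar d_a=(1+\delta)d_a+(s_a-s_{a-1}-d_a)+\big(\pi(s_a)-\pi(s_{a-1})-d_a\big).$$

The last two terms count the omitted indices that step $a$ passes over in the two windows. Given all the step sizes, a fixed omitted index is passed over at step $a$ for at most $d_a$ of the $n_0$ starting points. Hence

$$\mathbb E[\bar d_a-d_a\mid d_a]=O(\delta d_a).\tag{16}$$

Let $\mathbf t$ be any tuple with $\prod_a\Gamma_0(s_a,t_a)>0$. By (9), the gaps of $\mathbf s+\mathbf e$ and $\mathbf t+\mathbf e'$ at step $a$ both lie in $[(1-\delta)d_a,\bar d_a]$. Let $\mathcal E$ be the event that all these intervals lie in $[r_0,r_1]$.

The probability that $(1-\delta)d_a<r_0$ or $d_a>(1-\delta)r_1$ is $O(\delta/J)$. By (16) and Markov's inequality, the probability that $d_a\le(1-\delta)r_1$ and $\bar d_a>r_1$ is at most

$$\sum_{d\le(1-\delta)r_1}\frac1{Jd}\cdot\frac{O(\delta d)}{r_1-d}=O\Big(\frac{\delta\log(1/\delta)}J\Big).$$

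So $\mathbb P(\mathcal E^c)=O(q\delta\log(1/\delta)/J)$. By (9), this is both $O(\delta\log(1/\delta))$ and $O(q\delta)$. It follows that $\mathbb P(\mathcal E)\ge1/2$ and $\mathbb P(\mathcal E)\ge e^{-O(q\delta)}$.

*Averaging.* On $\mathcal E$ the shifted tuples are chains, and the kernel at step $a$ is at least

$$\frac{((1-\delta)d_a)^\nu}{J\,\bar d_a^{\,\nu+1}}\ge\frac1{Jd_a}\exp\Big(-4\nu\,\frac{\bar d_a-d_a}{d_a}\Big).$$

Summing over $\mathbf t$ in (14) therefore gives

$$\mathcal M(\Gamma^+)\ge\frac{n_0}{\ell_0}\,\theta^q\,\mathbb E[\mathbf 1_{\mathcal E}e^{-\Omega}],\qquad\Omega=\sum_{a=1}^q\log\frac\theta{\theta(s_a)}+4\nu\sum_{a=2}^q\frac{\bar d_a-d_a}{d_a}\ge0 .$$

Each $s_a$ takes any given value with probability at most $1/n_0$. For good $s$ we have $\log(\theta/\theta(s))\le2(1-\theta(s)/\theta)$. Thus (15) and (16) give $\mathbb E\Omega=O(q\nu\delta)=O(q\beta)$. Jensen's inequality, conditional on $\mathcal E$, yields

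$$\mathbb E[\mathbf 1_{\mathcal E}e^{-\Omega}]\ge\mathbb P(\mathcal E)\,e^{-2\mathbb E\Omega}\ge e^{-O(q\beta)} .$$

Since $n_0/\ell_0\ge e^{-O(\delta)}$, the lemma follows. ∎

### Completion of the Proof

Put $\psi=\max(\theta,\eta)$. Since $\beta\eta\ge c_0\epsilon$, Lemma 3 gives

$$\|\Gamma-\Gamma^+\|\le C\epsilon^{1/3}\beta\eta ,\tag{17}$$

and in particular $\|\Gamma\|\le2\psi$. By Lemma 4, (10) and the choice of $\ell$,

$$\sqrt{\operatorname{Var}Z}\le2\kappa(\eta/3)^{q-1}+4\,(8e^{-7/2})^q\psi^q\le C\epsilon^{9\kappa^2-1}\psi^q .\tag{18}$$

Suppose $\theta\le\eta$. By (11) and (17), $|\mathbb EZ|\le(\eta e^\beta)^q$. This is below the firing threshold by at least $\beta\eta^q\ge\epsilon^3\psi^q$.

Suppose instead that $\theta\ge\eta e^{(C_0+4)\beta}$ and the windows overlap. The threshold is then at most $(\theta e^{-(C_0+2)\beta})^q$. We may assume $\delta\le c_0$, so that $\beta\le c_0$ and $e^{-(C_0+2)q\beta}\ge\epsilon^{1/4}$. By Lemma 5, (11) and (17), $\mathbb EZ$ exceeds the threshold by at least

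$$\theta^q\big(e^{-C_0q\beta}-e^{-(C_0+2)q\beta}-C\epsilon^{1/3}q\beta\big)\ge\theta^qq\beta\big(2\epsilon^{1/4}-C\epsilon^{1/3}\big)\ge\epsilon^3\psi^q .$$

In both cases, (18) and Chebyshev's inequality bound the error probability by $C\epsilon^{18\kappa^2-8}$. Returning to the original Gaussian law adds at most $Ce^{-c\epsilon^{-3}}$. For small $\epsilon$ the total is at most $\epsilon^{9\kappa^2}$. This proves Proposition 1. ∎
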